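\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\z}{\bs{z}}
\newcommand{\q}{\bs{q}}
\newcommand{\g}{\bs{g}}
\newcommand{\w}{\bs{w}}
\newcommand{\uu}{\bs{u}}
\newcommand{\vv}{\bs{v}}
\newcommand{\ee}{\bs{e}}
\newcommand{\ga}{\bs{\gamma}}
\newcommand{\et}{\bs{\eta}}
\newcommand{\AD}{\mathcal{A}_\Delta}

\title{Identifiability of Linear ODE Systems with Hidden Confounders:\\
A Proof by Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coefficients of a linear Ordinary Differential Equation (ODE) support causal
conclusions only when the observations determine them. Wang, Huang, Huang, Geng
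and Gong (NeurIPS 2024) gave a necessary and sufficient condition for this when
hidden confounders act on the system, either as independent polynomials in time
or through a Directed Acyclic Graph (DAG). Their proof enlarges the state,
invokes the identifiability theorem for fully observed systems, and computes the
rank of a block matrix. We give a proof that needs none of these steps. The
vector in their condition is a derivative of the observed trajectory at time
zero, of an order at which the confounders have disappeared, and the theorem then
follows from the Cayley--Hamilton theorem in a few lines. In the DAG case, the
proof also finds every coefficient matrix compatible with the trajectory. The
same method gives their results for discrete observations and, under a weaker
hypothesis, for several trajectories.
\end{abstract}

\section{Introduction}

Linear ODEs are a basic model of quantities that influence one another over time,
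and the nonzero coefficients of such a model can be read as the edges of a causal
graph \cite{mooij}. Before relying on this reading, one must know that no other
coefficients produce the same data. For the fully observed system
\begin{equation}\label{eq:ODE}
  \dot{\x}(t)=A\x(t),\qquad \x(0)=\x_0\in\R^d,
\end{equation}
one trajectory determines $A$ exactly when $\x_0,A\x_0,\ldots,A^{d-1}\x_0$ are
linearly independent \cite{stanhope}.

Wang et al.\ \cite{wang} extended this criterion to systems driven by an
unobserved state $\z(t)\in\R^p$, where $d,p\geqslant1$, $t\geqslant0$,
$\x(0)=\x_0$ and $\z(0)=\z_0$. They treat two models.
\begin{enumerate}
\item \textbf{Independent latent confounders.} Each latent variable evolves on
its own, at a polynomial rate:
\begin{equation}\label{eq:ODE1}
  \dot{\x}(t)=A\x(t)+B\z(t),\qquad \dot{\z}(t)=\sum_{k=0}^r\vv_kt^k .
\end{equation}
\item \textbf{Causally related latent confounders.} The latent variables act on
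one another along a DAG with weight matrix $G$:
\begin{equation}\label{eq:ODE2}
  \dot{\x}(t)=A\x(t)+B\z(t),\qquad \dot{\z}(t)=G\z(t).
\end{equation}
\end{enumerate}
Their main result \cite[Theorems 3.1 and 4.1]{wang} is that the criterion
survives in both models if $\x_0$ is replaced by a suitable vector. For
\eqref{eq:ODE2} this vector is
\begin{equation}\label{eq:gamma}
  \ga=A^p\x_0+\sum_{j=0}^{p-1}A^{p-1-j}BG^j\z_0 .
\end{equation}
To prove it, they append $1,t,\ldots,t^{p-1}$ to the state and apply the
criterion for \eqref{eq:ODE} in dimension $d+p$. They then compute the $d+p$
vectors involved and find the rank of the resulting block matrix.

This paper removes the confounders instead of appending them. Write $D=d/dt$. The
forcing terms $B\z$ that \eqref{eq:ODE2} can produce are exactly the polynomials
of degree less than $p$, that is, the functions annihilated by $D^p$. Hence
$D^p\x$ solves the unforced equation, and its initial value turns out to be
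$\ga$. A matrix $A'$ is therefore compatible with the trajectory $\x$ if and only
if
\[
  D^p(\dot{\x}-A'\x)\equiv\bs0
  \iff (A-A')e^{At}\ga\equiv\bs0
  \iff (A-A')\,[\ga,A\ga,\ldots,A^{d-1}\ga]=0 .
\]
The last equation forces $A'=A$ precisely when the bracketed matrix is
invertible. This is the whole argument. It does not use the criterion for
\eqref{eq:ODE}, which it reproves as the case without forcing.

We give the details for both models, and then deduce the other three theorems in
the main text of \cite{wang}. Theorems \ref{thm:indep}, \ref{thm:dag} and
\ref{thm:discrete} have the same numbers as their counterparts there, and we keep
the names of the conditions.

\section{Background}

Throughout, a prime marks a competing parameter and never a derivative. The zero
polynomial counts as having degree less than $m$ for every $m$. For
$A\in\R^{d\times d}$ and $\g\in\R^d$ we write
\[
  K(A,\g)=[\g,A\g,\ldots,A^{d-1}\g]\in\R^{d\times d}.
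\]

In both models the observed state satisfies
\begin{equation}\label{eq:forced}
  \dot{\x}=A\x+\q,\qquad\text{where $\q=B\z$ is a polynomial of degree less than $m$},
\end{equation}
with $m=r+2$ for \eqref{eq:ODE1} and $m=p$ for \eqref{eq:ODE2}. Differentiating
gives $D^{k+1}\x=AD^k\x+D^k\q$ for all $k\geqslant0$. For $k=m$ the last term
vanishes, and the equations for $k<m$ give the value of $D^m\x$ at zero. Thus
\begin{equation}\label{eq:key}
  D^m\x(t)=e^{At}\g,\qquad
  \g:=D^m\x(0)=A^m\x_0+\sum_{j=0}^{m-1}A^{m-1-j}D^j\q(0).
\end{equation}

\begin{lemma}\label{lem:key}
Let $\x$ satisfy \eqref{eq:forced}, and let $L$ be a real matrix with $d$
columns. Then $L\x$ is a polynomial of degree less than $m$ if and only if
$LK(A,\g)=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:key}, $D^m(L\x)=\sum_{k\geqslant0}LA^k\g\,t^k/k!$. This vanishes
identically if and only if $LA^k\g=\bs0$ for all $k$. By the Cayley--Hamilton
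theorem, the equations with $k<d$ imply the others.
\end{proof}

\section{Identifiability of the linear ODE system (\ref{eq:ODE1})}

The parameter of \eqref{eq:ODE1} is
$\bs\theta=(\x_0,\z_0,A,B,\vv_0,\ldots,\vv_r)$, with arbitrary $\x_0\in\R^d$,
$A\in\R^{d\times d}$, $B\in\R^{d\times p}$ and $\z_0,\vv_k\in\R^p$. As the
parameter varies, $\z$ runs through all $\R^p$-valued polynomials of degree less
than $r+2$. The forcing term has derivatives
\begin{equation}\label{eq:q1}
  \q(0)=B\z_0,\qquad D^{j+1}\q(0)=j!\,B\vv_j\quad(0\leqslant j\leqslant r).
\end{equation}

\begin{definition}[\cite{wang}]\label{def:indep}
System \eqref{eq:ODE1} is $\bs\theta$-identifiable if every parameter
$\bs\theta'$ with the same observed trajectory as $\bs\theta$ has the same value
of $(\x_0,A,B\z_0,B\vv_0,\ldots,B\vv_r)$.
\end{definition}

By \eqref{eq:q1}, this asks that the trajectory determine $(\x_0,A,\q)$.

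\begin{theorem}\label{thm:indep}
System \eqref{eq:ODE1} is $\bs\theta$-identifiable if and only if the following
condition holds.
\begin{itemize}
\item[\textbf{A1}:] $K(A,\bs\beta)$ is invertible, where
$\bs\beta=A^{r+1}(A\x_0+B\z_0)+\sum_{j=0}^rj!\,A^{r-j}B\vv_j$.
\end{itemize}
\end{theorem}

Appendix \ref{proof:indep} contains the proof. By \eqref{eq:key} and
\eqref{eq:q1}, $\bs\beta$ is simply $D^{r+2}\x(0)$. Lemma \ref{lem:key} then says
that \textbf{A1} fails exactly when $\w^T\x$ is a polynomial of degree less than
$r+2$ for some $\w\neq\bs0$. Such a combination of observed variables behaves
like a confounder, so its effect can be moved between $A\x$ and $B\z$.

The argument is not tied to polynomials. If $\dot{\z}=\vv e^t$ or
$\dot{\z}=\vv_1\sin t+\vv_2\cos t$, as in \cite[Appendix E]{wang}, then $\z$ runs
through all solutions of $\chi(D)\z=\bs0$, with $\chi(s)=s^2-s$ or
$\chi(s)=s^3+s$ respectively. Replace $D^m$ by $\chi(D)$, and ``polynomial of
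degree less than $m$'' by ``function annihilated by $\chi(D)$''. The proofs of
Lemma \ref{lem:key} and Theorem \ref{thm:indep} are otherwise unchanged. They
show that $(\x_0,A,\q)$ is determined if and only if $K(A,(\chi(D)\x)(0))$ is
invertible.

\section{Identifiability of the linear ODE system (\ref{eq:ODE2})}

The parameter of \eqref{eq:ODE2} is $\et=(\x_0,\z_0,A,B,G)$. All parameters in
this section, true or competing, satisfy the following assumption of
\cite{wang}.\footnote{The assumption has to apply to competitors as well. For
$d=p=1$, the trajectory $e^t$ arises from $A=1$, $B=G=0$, where \textbf{B1} below
holds, and also from $A'=0$, $B'=G'=\z_0'=1$. It does not matter whether
competitors may reorder the latent variables: our sufficiency proofs use only
$(G')^p=0$, and the competitors we construct are strictly upper triangular.}

\medskip
\textit{\textbf{Latent DAG}: $G$ is strictly upper triangular for some ordering
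of the latent variables.}
\medskip

\noindent Then $G^p=0$, so
\begin{equation}\label{eq:q2}
  \q(t)=Be^{Gt}\z_0=\sum_{j=0}^{p-1}BG^j\z_0\,\frac{t^j}{j!}.
\end{equation}
Hence \eqref{eq:key} holds with $m=p$, and $\g$ is the vector $\ga$ of
\eqref{eq:gamma}.

\subsection{Identifiability from one whole trajectory}

\begin{definition}[\cite{wang}]\label{def:dag}
System \eqref{eq:ODE2} is $\et$-identifiable if every parameter $\et'$ with the
same observed trajectory as $\et$ has the same value of
$(\x_0,A,B\z_0,BG\z_0,\ldots,BG^{p-1}\z_0)$.
\end{definition}

By \eqref{eq:q2}, this again asks that the trajectory determine $(\x_0,A,\q)$.

\begin{theorem}\label{thm:dag}
System \eqref{eq:ODE2} is $\et$-identifiable if and only if the following
condition holds.
\begin{itemize}
\item[\textbf{B1}:] $K(A,\ga)$ is invertible, where $\ga$ is given by
\eqref{eq:gamma}.
\end{itemize}
Whether or not \textbf{B1} holds, a matrix $A'$ belongs to some parameter $\et'$
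with the same observed trajectory as $\et$ if and only if $(A'-A)K(A,\ga)=0$.
\end{theorem}

Appendix \ref{proof:dag} contains the proof. The first assertion is the theorem
of \cite{wang}. The second says what remains identifiable when \textbf{B1} fails:
the trajectory determines the action of $A$ on the column space of $K(A,\ga)$,
and nothing more about $A$.

\subsection{Identifiability from discrete observations of one trajectory}

We use the sampling assumptions of the corrected version of \cite{wang}. Fix
$\Delta>0$, and let $\AD$ be the open set of real $d\times d$ matrices all of
whose eigenvalues satisfy $|\operatorname{Im}\lambda|<\pi/\Delta$. The data are
$\x_j=\x(t_j)$, at times that satisfy
\begin{itemize}
\item[\textbf{C0}:] $t_j=t_1+(j-1)\Delta$ for $1\leqslant j\leqslant n$, with
$t_1\geqslant0$ and $n\geqslant d+p+1$.
\end{itemize}

\begin{definition}[\cite{wang}]\label{def:discrete}
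Let $A\in\AD$. System \eqref{eq:ODE2} is $\et$-identifiable from
$\x_1,\ldots,\x_n$ if every parameter $\et'$ with $A'\in\AD$ that produces these
samples has the same value of $(\x_0,A,B\z_0,\ldots,BG^{p-1}\z_0)$ as $\et$.
\end{definition}

\begin{theorem}\label{thm:discrete}
Assume $A\in\AD$ and \textbf{C0}. System \eqref{eq:ODE2} is $\et$-identifiable
from $\x_1,\ldots,\x_n$ if and only if the following condition holds.
\begin{itemize}
\item[\textbf{C1}:] the vectors $\bs y_j=[\x_j^T,1,t_j,\ldots,t_j^{p-1}]^T$,
$1\leqslant j\leqslant n$, span $\R^{d+p}$.
\end{itemize}
Moreover, \textbf{C1} is equivalent to \textbf{B1}.
\end{theorem}

Appendix \ref{proof:discrete} contains the proof. The $p$-th finite difference
takes the place of $D^p$. It removes the confounders and leaves a sequence in
$\R^d$ that obeys $\uu_{j+1}=e^{\Delta A}\uu_j$.

\subsection{Identifiability from \textit{p} controllable trajectories}

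Suppose now that the system is run $p$ times from the same $\x_0$, with known
latent initial states $\z_0^{*1},\ldots,\z_0^{*p}$. Let $\ga_i$ be the vector
\eqref{eq:gamma} for the parameter $\et_i=(\x_0,\z_0^{*i},A,B,G)$.

\begin{definition}[\cite{wang}]\label{def:multi}
System \eqref{eq:ODE2} is $\{\et_i\}_1^p$-identifiable from given observations of
the $p$ runs if $(\x_0,A,B,G)$ is the only tuple that produces them from the
states $\z_0^{*i}$. For discrete observations, true and competing matrices $A$
are restricted to $\AD$.
\end{definition}

\begin{theorem}\label{thm:multi}
Assume the following three conditions.
\begin{itemize}
\item[\textbf{B2}$^*$:] $[K(A,\ga_1),\ldots,K(A,\ga_p)]$ has rank $d$.
\item[\textbf{B3}:] $\z_0^{*1},\ldots,\z_0^{*p}$ form a basis of $\R^p$.
\item[\textbf{B4}:] the kernels of $B,BG,\ldots,BG^{p-1}$ have intersection
$\{\bs0\}$.
\end{itemize}
Then \eqref{eq:ODE2} is $\{\et_i\}_1^p$-identifiable from the $p$ whole
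trajectories. If $A\in\AD$ and \textbf{C0} holds, it is also
$\{\et_i\}_1^p$-identifiable from their samples.
\end{theorem}

Appendix \ref{proof:multi} contains the proof. In place of \textbf{B2}$^*$,
Theorems 4.3 and 4.4 of \cite{wang} require every run to satisfy \textbf{B1} or
\textbf{C1} respectively. By Theorem \ref{thm:discrete}, either requirement makes
every $K(A,\ga_i)$ invertible, so both theorems follow from Theorem
\ref{thm:multi}.

\section{Examples}\label{sec:examples}

The following examples have $d=2$ and can be checked by hand. We write $\ee_i$
for the standard basis vectors.

\textbf{All compatible matrices.} The unidentifiable example of
\cite[Section 2.1]{wang} has $p=2$, $A=I$, $\x_0=[1,1]^T$ and
$\q(t)=(t+2)[1,1]^T$. Its trajectory is $\x(t)=(4e^t-t-3)[1,1]^T$, so
$\ga=D^2\x(0)=[4,4]^T$. By Theorem \ref{thm:dag}, the compatible matrices are
exactly those whose two row sums equal $1$. The competitor exhibited in
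\cite{wang}, which swaps the coordinates, is one of them.

\textbf{A difference between the two models.} In \eqref{eq:ODE1}, take $p=1$,
$r=0$, $A=0$, $B=\ee_1$, $\z\equiv1$ and $\x_0=\bs0$. Then $\x(t)=t\ee_1$ and
$\bs\beta=\bs0$, so every $A'$ satisfies $(A'-A)K(A,\bs\beta)=0$. However,
$A'=\ee_2\ee_1^T$ would need the forcing term $\ee_1-t\ee_2$, which a single
latent variable cannot produce. For this reason, the perturbation of $A$ in
Appendix \ref{proof:indep} is chosen to have its range inside that of $B$.

\textbf{Pooling trajectories.} In \eqref{eq:ODE2}, take $p=2$, $A=B=I$, $G=0$,
$\x_0=\bs0$ and $\z_0^{*i}=\ee_i$. Then $\ga_i=\ee_i$. Neither run satisfies
\textbf{B1}, but Theorem \ref{thm:multi} applies to the pair.

\section{Related work}

\textbf{Identifiability of linear ODE systems.} The criterion for \eqref{eq:ODE}
is due to Stanhope et al.\ \cite{stanhope}. The idea behind it, that the
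difference of two compatible matrices must annihilate the trajectory, also
underlies Lemma \ref{lem:key}. Duan et al.\ \cite{duan} study affine systems,
which are the case $m=1$ of \eqref{eq:forced}. Sets of indistinguishable systems
are studied by Qiu et al.\ \cite{qiu} for \eqref{eq:ODE}, and by Ulusarslan et
al.\ \cite{ulusarslan} for systems with an observed input. The last assertion of
Theorem \ref{thm:dag} is an analogue for hidden inputs.

\textbf{The earlier proof with hidden confounders.} The models, the definitions
and all conditions other than \textbf{B2}$^*$ come from Wang et al.\ \cite{wang},
whose proof is the only earlier one known to us. In their Appendices D.1 and D.2,
necessity is read off from the criterion for the enlarged system. That criterion
supplies a competing matrix of the enlarged size, and one must still check that
some such matrix comes from a latent model. For \eqref{eq:ODE2}, their corrected
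Appendix D.3 does this with a rank-one perturbation and a chain of latent
variables. We borrow the chain in Appendix \ref{proof:dag}, and we adapt the
rank-one perturbation to \eqref{eq:ODE1} in Appendix \ref{proof:indep}. For
discrete observations we also follow them in recovering a one-step transition
matrix, taking its principal logarithm \cite{higham}, and using that $\AD$ is
open. Our changes to that proof are to work in dimension $d$ and to derive
necessity from the equivalence of \textbf{C1} and \textbf{B1}.

\textbf{Elimination of structured disturbances.} Removing an unknown signal with
an operator that annihilates it is a classical device. It appears in the
algebraic identification method of Fliess and Sira-Ram\'irez \cite{fliess}, and
in the differencing of time series with polynomial trends \cite{box}. Our
contribution is to recognize $\bs\beta$ and $\ga$ as the initial values that this
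device produces, and to use it for both directions of the theorem.

\section{Conclusion}

The identifiability conditions of Wang et al.\ say that a certain derivative of
the observed trajectory spans the state space. Once this is seen, sufficiency and
necessity both follow from one short lemma, with no enlarged system and no
earlier identifiability theorem.

The proof shares the limitations of the original setting. Observations are exact,
the integer $p$ or $r$ that bounds the degree of the forcing is given, and the
observed variables do not act on the latent ones. As in \cite{wang}, the
conditions for recovering $B$ and $G$ from several trajectories are only shown to
be sufficient.

\begin{thebibliography}{9}

\bibitem{box}
G.~E.~P. Box and G.~M. Jenkins.
\emph{Time Series Analysis: Forecasting and Control}. Holden-Day, 1970.

\bibitem{duan}
X.~Duan, J.~E. Rubin, and D.~Swigon.
Identification of affine dynamical systems from a single trajectory.
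\emph{Inverse Problems}, 36(8):085004, 2020.

\bibitem{fliess}
M.~Fliess and H.~Sira-Ram\'irez.
An algebraic framework for linear identification.
\emph{ESAIM: Control, Optimisation and Calculus of Variations}, 9:151--168, 2003.

\bibitem{higham}
N.~J. Higham.
\emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.

\bibitem{mooij}
J.~M. Mooij, D.~Janzing, and B.~Sch\"olkopf.
From ordinary differential equations to structural causal models: the
deterministic case.
In \emph{Uncertainty in Artificial Intelligence}, pages 440--448, 2013.

\bibitem{qiu}
X.~Qiu, T.~Xu, B.~Soltanalizadeh, and H.~Wu.
Identifiability analysis of linear ordinary differential equation systems with a
single trajectory.
\emph{Applied Mathematics and Computation}, 430:127260, 2022.

\bibitem{stanhope}
S.~Stanhope, J.~E. Rubin, and D.~Swigon.
Identifiability of linear and linear-in-parameters dynamical systems from a
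single trajectory.
\emph{SIAM Journal on Applied Dynamical Systems}, 13(4):1792--1815, 2014.

\bibitem{ulusarslan}
A.~Ulusarslan, N.~Kilbertus, and N.~Schneider.
Limits of learning linear dynamics from experiments.
arXiv:2605.12010, 2026.

\bibitem{wang}
Y.~Wang, B.~Huang, W.~Huang, X.~Geng, and M.~Gong.
Identifiability analysis of linear ODE systems with hidden confounders.
In \emph{Advances in Neural Information Processing Systems}, 2024.
We cite the version of arXiv:2410.21917 with corrected discrete-observation
results.

\end{thebibliography}

\appendix
\section{Detailed proofs}

\subsection{Proof of Theorem \ref{thm:indep}}\label{proof:indep}

\begin{proof}
By \eqref{eq:key} and \eqref{eq:q1}, Lemma \ref{lem:key} applies with $m=r+2$ and
$\g=\bs\beta$. Put $K=K(A,\bs\beta)$.

Suppose that $K$ is invertible and that $\bs\theta'$ has the same trajectory
$\x$. Then $\x_0'=\x_0$, and $(A'-A)\x=\q-\q'$ is a polynomial of degree less
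than $m$. The lemma gives $(A'-A)K=0$. Hence $A'=A$, and so $\q'=\q$.

Suppose that $K$ is singular, and choose $\w\neq\bs0$ with $\w^TK=0$. By the
lemma, $\w^T\x$ is a polynomial of degree less than $m$. We may assume $B\neq0$:
if $B=0$, replace it by any nonzero matrix and replace $\z$ by $\bs0$, which
leaves $(\x_0,A,\q)$ unchanged. Choose $\bs a\in\R^p$ with $B\bs a\neq\bs0$, and
set
\[
  \x_0'=\x_0,\qquad A'=A+B\bs a\w^T,\qquad B'=B,\qquad \z'=\z-\bs a\w^T\x .
\]
Since $\z'$ is a polynomial of degree less than $m$, it is the latent trajectory
for some $\z_0',\vv_0',\ldots,\vv_r'$. Also $A'\x+B'\z'=A\x+B\z=\dot{\x}$. By
uniqueness of solutions, this parameter has observed trajectory $\x$, although
$A'\neq A$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dag}}\label{proof:dag}

\begin{proof}
By \eqref{eq:key} and \eqref{eq:q2}, Lemma \ref{lem:key} applies with $m=p$ and
$\g=\ga$. Put $K=K(A,\ga)$.

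Suppose that $\et'$ has the same trajectory $\x$. Then $\x_0'=\x_0$, and
$(A'-A)\x=\q-\q'$ is a polynomial of degree less than $p$. The lemma gives
$(A'-A)K=0$. If $K$ is invertible, then $A'=A$, and so $\q'=\q$.

Conversely, let $A'$ satisfy $(A'-A)K=0$. By the lemma, $\q':=\q-(A'-A)\x$ is a
polynomial of degree less than $p$, and $\dot{\x}=A'\x+\q'$. Let $G'$ have ones
directly above the diagonal and zeros elsewhere, and let $\z_0'=\ee_p$. Then
\[
  \z'(t)=\bigl[t^{p-1}/(p-1)!,\ \ldots,\ t,\ 1\bigr]^T,
\]
so $\q'=B'\z'$ for $B'=[D^{p-1}\q'(0),\ldots,D\q'(0),\q'(0)]$. By uniqueness of
solutions, $(\x_0,\z_0',A',B',G')$ has observed trajectory $\x$. If $K$ is
singular, we can choose $A'\neq A$, so the system is not $\et$-identifiable.
\end{proof}

\subsection{Proof of Theorem \ref{thm:discrete}}\label{proof:discrete}

We need one standard property of the principal logarithm
\cite[Chapter 1]{higham}, and include its proof.

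\begin{lemma}\label{lem:log}
For $A,A'\in\AD$ there is a real polynomial $\ell$ with $\ell(e^{\Delta A})=A$
and $\ell(e^{\Delta A'})=A'$.
\end{lemma}

\begin{proof}
Let $\psi$ be the product of the two characteristic polynomials. Near each root
$\lambda$ of $\psi$, the principal logarithm satisfies
$\Delta^{-1}\operatorname{Log}e^{\Delta s}=s$. By Hermite interpolation, choose a
polynomial $\ell$ such that $\ell-\Delta^{-1}\operatorname{Log}$ vanishes to
order at least $2d$ at each point $e^{\Delta\lambda}$. Then
$\ell(e^{\Delta s})-s$ is $\psi(s)$ times an entire function, so it vanishes at
$A$ and at $A'$ by the Cayley--Hamilton theorem. Since the matrices are real, we
may replace the coefficients of $\ell$ by their real parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
\emph{Differencing.} Put
\[
  M=e^{\Delta A},\qquad S=\int_0^\Delta e^{As}\,ds,\qquad R=S^pe^{At_1}.
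\]
These matrices commute. An eigenvalue $\lambda$ of $A$ gives the eigenvalue
$(e^{\Delta\lambda}-1)/\lambda$ of $S$, read as $\Delta$ when $\lambda=0$. None
of these is zero because $A\in\AD$, so $R$ is invertible.

Let $\delta h(t)=h(t+\Delta)-h(t)=\int_0^\Delta Dh(t+s)\,ds$. The vectors
$\uu_j=\delta^p\x(t_j)$, $1\leqslant j\leqslant n-p$, depend only on the samples.
By \eqref{eq:key},
\begin{equation}\label{eq:diff}
  \uu_j=\int_{[0,\Delta]^p}D^p\x(t_j+s_1+\cdots+s_p)\,ds_1\cdots ds_p
       =RM^{j-1}\ga .
\end{equation}
Now $M$ is a polynomial in $A$, and $A$ is a polynomial in $M$ by Lemma
\ref{lem:log}. Hence $\{M^k\ga\}_{k\geqslant0}$ and $\{A^k\ga\}_{k\geqslant0}$
span the same space. By the Cayley--Hamilton theorem, the first $d$ vectors of
either sequence already span it. Therefore
\begin{equation}\label{eq:span}
  \operatorname{span}\{\uu_1,\ldots,\uu_{n-p}\}
  =\operatorname{span}\{\uu_1,\ldots,\uu_d\}
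  =R\operatorname{range}K(A,\ga).
\end{equation}

\emph{Equivalence of \textbf{C1} and \textbf{B1}.} Condition \textbf{C1} fails
exactly when $\w^T\x_j=c(t_j)$ for all $j$, for some vector $\w$ and some
polynomial $c$ of degree less than $p$, not both zero. Here $\w\neq\bs0$, since a
nonzero $c$ cannot have $n$ roots. A sequence on the grid is sampled from such a
polynomial if and only if its $p$-th differences vanish. Indeed, $\delta$ lowers
degrees, and a sequence with vanishing $p$-th differences is determined by its
first $p$ terms, which can be interpolated. So \textbf{C1} fails exactly when
some $\w\neq\bs0$ is orthogonal to every $\uu_j$. By \eqref{eq:span}, this
happens exactly when \textbf{B1} fails.

\emph{Sufficiency.} Assume \textbf{B1}, and let $\et'$ with $A'\in\AD$ produce
the same samples, hence the same $\uu_j$. Since $n-p\geqslant d+1$, applying
\eqref{eq:diff} to both parameters gives
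\[
  e^{\Delta A'}\uu_j=\uu_{j+1}=e^{\Delta A}\uu_j\qquad(1\leqslant j\leqslant d).
\]
These $\uu_j$ span $\R^d$ by \eqref{eq:span}. Thus $e^{\Delta A'}=e^{\Delta A}$,
and $A'=A$ by Lemma \ref{lem:log}. Then $R\ga'=\uu_1=R\ga$, so $\ga'=\ga$. By
\eqref{eq:key}, the two trajectories differ by a polynomial of degree less than
$p$. It vanishes at $n$ points, so the trajectories coincide. Hence $\x_0'=\x_0$
and $\q'=\dot{\x}-A\x=\q$.

\emph{Necessity.} If \textbf{B1} fails, choose a nonzero $L\in\R^{d\times d}$
with $LK(A,\ga)=0$, small enough that $A+L\in\AD$. By Theorem \ref{thm:dag}, some
parameter with $A'=A+L$ has the same whole trajectory, and so the same samples.
\end{proof}

\subsection{Proof of Theorem \ref{thm:multi}}\label{proof:multi}

\begin{proof}
Let $(\x_0',A',B',G')$ produce the same $p$ whole trajectories. Then
$\x_0'=\x_0$, and Theorem \ref{thm:dag} gives $(A'-A)K(A,\ga_i)=0$ for every $i$.
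By \textbf{B2}$^*$, $A'=A$. The forcing terms therefore agree:
$B'e^{G't}\z_0^{*i}=Be^{Gt}\z_0^{*i}$ for all $i$ and $t$. Comparing Taylor
coefficients and using \textbf{B3}, we get $B'(G')^k=BG^k$ for all
$k\geqslant0$. In particular $B'=B$, and
\[
  BG^k(G'-G)=B'(G')^{k+1}-BG^{k+1}=0\qquad(k\geqslant0).
\]
By \textbf{B4}, $G'=G$.

Now suppose that only the samples agree, with $A,A'\in\AD$ and \textbf{C0}. The
matrix $R$ is the same for all runs. By \eqref{eq:span} and \textbf{B2}$^*$, the
vectors $\uu_1,\ldots,\uu_d$ of all runs together span $\R^d$. As in the
sufficiency step of Appendix \ref{proof:discrete}, $e^{\Delta A'}$ and
$e^{\Delta A}$ agree on these vectors, so $A'=A$. The rest of that step, applied
to each run, shows that the whole trajectories agree. The first paragraph now
applies.
\end{proof}

\end{document}
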